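\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand\go{\mathcal{G}}
\newcommand\vo{\mathcal{V}}
\newcommand\eo{\mathcal{E}}
\newcommand\ea{\mathcal{E}^{\mathrm{A}}_k}
\newcommand\eab{\overline{\mathcal{E}}^{\mathrm{A}}_k}
\newcommand\ed{\mathcal{E}^{\mathrm{D}}_k}
\newcommand\ba{\beta^{\mathrm{A}}}
\newcommand\bab{\overline{\beta}^{\mathrm{A}}}
\newcommand\bd{\beta^{\mathrm{D}}}
\newcommand\ra{\rho^{\mathrm{A}}}
\newcommand\rd{\rho^{\mathrm{D}}}
\newcommand\ka{\kappa^{\mathrm{A}}}
\newcommand\kd{\kappa^{\mathrm{D}}}

\title{A Short Proof of a Corrected Consensus Condition\\ for a Rolling Horizon Jamming Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

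\begin{abstract}
The rolling horizon game of Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu between a jamming attacker and a defender of a consensus network is revisited, with symmetric edge weights and utilities that depend only on the agents' disagreement. Their main theorem states that consensus can fail only if the attacker's recharge rate pays for strongly jamming a minimum edge cut at every step. We show that this statement is false without a further assumption, by an example with four agents and one-step games. We then give a short proof of a corrected condition, valid for every horizon length, game period, and tie-breaking rule. It coincides with the original condition whenever the defender's recharge rate pays for one recovery per step, and for each smaller rate the original condition has a counterexample. The proof uses only the value of the game, and needs neither a description of the optimal strategies nor a convergence theorem for switching graphs.
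\end{abstract}

\section{Introduction}

Agents that seek agreement over a wireless network can be kept apart by a jammer. Since jamming consumes energy, a basic question is how fast the jammer must be supplied in order to keep them apart forever. Consensus under energy-limited jamming is studied in, e.g., \cite{random}, and games in which a defender repairs the attacked links are studied in \cite{chen,dynamic}.

Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu \cite{source} introduced a rolling horizon game of this kind. The attacker receives energy $\ra$ per step. It pays $\ba$ to jam an edge with a normal signal, which the defender can overcome, or $\bab>\ba$ to jam it with a strong signal, which the defender cannot. The defender receives $\rd$ per step and pays $\bd$ per recovered edge. The theorem in \cite[Section~5.1]{source} asserts that, when the utilities depend only on the agents' states, consensus can fail only if
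\begin{equation}\label{old}
\ra/\bab\ge\lambda,
\end{equation}
where $\lambda$ is the edge connectivity of the network. The argument there rests on two lemmas about the defender's optimal recoveries and on a convergence theorem for jointly connected graphs. A similar argument is given for non-uniform horizons in \cite[Proposition~4.3]{nonuniform}. We know of no other proof, and of no earlier correction.

The theorem cannot be proved in the generality in which it is stated, because it is false: optimal play may lead a slowly recharging defender to spend all of its energy inside the clusters. Our contribution has two parts.
\begin{enumerate}
\item[(i)] For the same utilities, symmetric edge weights, and all horizon parameters, we prove that consensus can fail only if
\begin{equation}\label{new}
\ra\ge\lambda\bigl(\theta\bab+(1-\theta)\ba\bigr),\qquad \theta:=\min\{1,\rd/\bd\}.
\end{equation}
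For $\rd\ge\bd$ this is exactly \eqref{old}.
\item[(ii)] For every ratio $\rd/\bd<1$ we give a counterexample to \eqref{old} with one-step games, which does not depend on how ties are broken. We also give a counterexample for every longer horizon and every game period, with a sufficiently slow defender and an attacker that saves energy in ties.
\end{enumerate}

The proof of (i) rests on one observation: the limiting disagreement never exceeds the average payoff that the players currently anticipate, even though they keep revising their plans. It is therefore enough to know what the defender \emph{could} do, and we never determine what it does. The tools are familiar ones. The variance identity in Lemma~\ref{edge} is that of Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite[Lemma~1]{nedic}, and averaging across a largest gap is the idea of greedy gossip \cite{greedy}. Comparing value functions of different horizons through the dynamic programming equation is standard in model predictive control \cite{rantzer,grune}. All the estimates we need are proved below.

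Section~\ref{model} recalls the network and energy model, and Section~\ref{game} recalls the game. Section~\ref{analysis} contains the whole proof of \eqref{new}. The counterexamples are in Section~\ref{examples}, and Section~\ref{conclusion} concludes.

Throughout, $|\cdot|$ is cardinality, $\|\cdot\|$ is the Euclidean norm, and time is indexed by $k=0,1,2,\ldots$.

\section{Attack/Recovery Model Under Consensus Dynamics}\label{model}

The model is that of \cite{source}. The $n\ge2$ agents are the vertices of a connected undirected graph $\go=(\vo,\eo)$ with edge connectivity $\lambda$. Each edge has a weight $a_{ij}=a_{ji}>0$, and $\sum_j a_{ij}<1$ for every $i$. When the set of \emph{active} edges at time $k$ is $F\subseteq\eo$, the states evolve by
\begin{equation}\label{dyn}
x_i[k+1]=x_i[k]+\sum_{j:\{i,j\}\in F}a_{ij}\,(x_j[k]-x_i[k]).
\end{equation}
We write this as $x[k+1]=W_Fx[k]$, where $W_F$ is a symmetric stochastic matrix. \emph{Consensus} means that $x_i[k]-x_j[k]\to0$ for all $i,j$.

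\subsection{Attack-Recovery Sequence}

At time $k$ the attacker chooses disjoint sets $\eab$ and $\ea$ of strongly and normally attacked edges. The defender sees this choice and recovers a set $\ed\subseteq\ea$. The active edges are those that are unattacked or recovered.

\subsection{Energy Constraints}

Let $A_k$ and $D_k$ be the energies held by the attacker and the defender at the start of step $k$, with $A_0=\ka\ge\ra>0$ and $D_0=\kd\ge\rd>0$. The unit costs satisfy $\bab>\ba>0$ and $\bd>0$. No player may spend more than it holds, and
\[
A_{k+1}=A_k-\bab|\eab|-\ba|\ea|+\ra,\qquad D_{k+1}=D_k-\bd|\ed|+\rd .
\]
Equivalently, for every $k$ the expenditures over times $0,\ldots,k$ are at most $\ka+\ra k$ and $\kd+\rd k$, respectively.

\section{Utility Functions and Rolling Horizon Game Structure}\label{game}

Disagreement is measured by
\[
Z(x):=\sum_{i<j}(x_i-x_j)^2=n\|x\|^2-\Bigl(\sum_i x_i\Bigr)^2,\qquad z_k:=Z(x[k+1]).
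\]
The stage utility in \cite{source} combines $z_k$, with weight $a$, and an index of group sizes, with weight $b$. The theorem under discussion assumes $b=0$, and so do we. We take $a>0$, since otherwise all utilities vanish, and normalize to $a=1$.

Fix a horizon length $h$ and a game period $T$ with $1\le T\le h$. At each time $t=0,T,2T,\ldots$, the players solve the $h$-step zero-sum game in which the attacker maximizes $z_t+\cdots+z_{t+h-1}$. They follow a subgame perfect equilibrium for $T$ steps and then start a new game. Ties may be broken in any way unless we say otherwise.

Call $\sigma_k:=(x[k],A_k,D_k)$ the \emph{position} at time $k$. Let $V_m(\sigma)$ be the value of the $m$-step game from position $\sigma$ whose payoff is the \emph{average} of the $m$ stage payoffs. This is a finite zero-sum game of perfect information, so the value exists, and a subgame perfect equilibrium attains the value of every subgame. At time $k$ the current game has $m_k:=h-(k\bmod T)$ steps left. The average payoff anticipated at that time is thus
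\[
v_k:=V_{m_k}(\sigma_k)\ge0 .
\]

\section{Consensus Analysis}\label{analysis}

We need two lemmas. The first says that one well-chosen edge removes a fixed fraction of the disagreement, whichever other edges are active.

\begin{lem}\label{edge}
We have $Z(W_Fx)\le Z(x)$ for all $F$ and $x$. Moreover, there is a constant $\gamma\in(0,1)$ such that, for every $x$, each connected spanning subgraph of $\go$ has an edge $e$ with
\[
Z(W_Fx)\le(1-\gamma)Z(x)\quad\text{whenever } e\in F .
\]
\end{lem}

\begin{proof}
Each row $s$ of $W=W_F$ is a probability vector, so
\[
\sum_iW_{si}x_i^2-(Wx)_s^2=\sum_{i<j}W_{si}W_{sj}(x_i-x_j)^2 .
\]
The columns of $W$ also sum to one. Summing over $s$ therefore gives
\begin{equation}\label{var}
Z(x)-Z(Wx)=n\sum_s\sum_{i<j}W_{si}W_{sj}(x_i-x_j)^2\ge0 .
\end{equation}
Let $e=\{i,j\}$ maximize $(x_i-x_j)^2$ over the edges of the subgraph. Any two agents are joined by a path of fewer than $n$ of these edges, so $Z(x)\le n^4(x_i-x_j)^2$. Let $\eta>0$ be the least among the edge weights and the diagonal entries of $W_\eo$. If $e\in F$, then \eqref{var} contains the term $nW_{ii}W_{ij}(x_i-x_j)^2\ge\eta^2n^{-3}Z(x)$. Take $\gamma=\eta^2n^{-3}$.
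\end{proof}

In particular, $z_k$ decreases to a limit $z_\infty\ge0$, and consensus is equivalent to $z_\infty=0$. The second lemma deals with the rolling horizon.

\begin{lem}\label{value}
For every $k$ we have $z_\infty\le v_k$.
\end{lem}

\begin{proof}
Stage payoffs are nonincreasing along every play, so an additional step cannot raise their average. Hence $V_{m+1}\le V_m$: the defender can follow an optimal $m$-step strategy and then do nothing. Since the actions at time $k$ are optimal and $m_{k+1}\ge m_k-1$,
\[
m_kv_k=z_k+(m_k-1)V_{m_k-1}(\sigma_{k+1})\ge z_\infty+(m_k-1)v_{k+1},
\]
where the terms with the factor $m_k-1$ are absent if $m_k=1$. With $\mu:=\inf_kv_k$, it follows that
\[
h(v_k-\mu)\ge m_k(v_k-\mu)\ge z_\infty-\mu .
\]
Taking the infimum over $k$ gives $z_\infty\le\mu$.
\end{proof}

We can now prove the necessary condition.

\begin{thm}\label{main}
Consider the game of Sections~\ref{model} and~\ref{game} (so $b=0$), with any $1\le T\le h$ and any tie-breaking rule. If consensus is not reached, then
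\[
\ra\ge\lambda\bigl(\theta\bab+(1-\theta)\ba\bigr),\qquad\theta=\min\{1,\rd/\bd\}.
\]
In particular, if $\rd\ge\bd$, then $\ra/\bab\ge\lambda$ is necessary for preventing consensus.
\end{thm}

\begin{proof}
Call step $k$ \emph{funded} if $D_k\ge\bd$. Call an edge \emph{blocked} at step $k$ if it is strongly attacked, or if it is normally attacked and the step is not funded. The defender can make any one unblocked edge active.

Suppose that fewer than $\lambda$ edges are blocked at step $k$. The unblocked edges then form a connected spanning subgraph. The defender could answer the attacker's optimal move by making the edge of Lemma~\ref{edge} active, which would keep every remaining stage payoff at most $(1-\gamma)Z(x[k])$. By Lemma~\ref{value},
\[
z_\infty\le v_k\le(1-\gamma)Z(x[k]).
\]
Since $Z(x[k])\to z_\infty>0$, this happens only finitely often. From some time on, the attacker therefore spends at least $\lambda\bab$ at each funded step and at least $\lambda\ba$ at each other step.

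It remains to count the funded steps. Put $R_k:=\lfloor(\kd+\rd k)/\bd\rfloor$. At most $R_{k-1}$ recoveries precede step $k\ge1$, so this step is funded whenever $R_k>R_{k-1}$. If $\rd\ge\bd$, that holds for all $k\ge1$. Otherwise the increments of $R_k$ are $0$ or $1$, and $R_K-R_0>\theta K-1$. In both cases at least $\theta K-1$ of the steps $1,\ldots,K$ are funded. Thus
\[
\ka+\ra K\ge\lambda\ba K+\lambda(\bab-\ba)\theta K-O(1).
\]
Divide by $K$ and let $K\to\infty$.
\end{proof}

\section{Examples on the Gap Between the Two Conditions}\label{examples}

We now show that the assumption $\rd\ge\bd$ cannot be removed from the last sentence of Theorem~\ref{main}. Both examples use the path $1$--$2$--$3$--$4$, for which $\lambda=1$, with all weights equal to some $\varepsilon\in(0,1/2)$ and with increasing initial states. Write
\[
p=x_2-x_1,\qquad d=x_3-x_2,\qquad q=x_4-x_3 ,
\]
so that $d$ is the gap on the \emph{middle} edge and $p,q$ are the gaps on the two \emph{outer} edges.

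While the middle edge is inactive, an active outer edge has its gap multiplied by $1-2\varepsilon$, an inactive one keeps its gap, and $d$ does not decrease. All three gaps thus stay positive, and consensus fails if the middle edge is never active.

Let $P,M,Q$ equal $p,d,q$ on the edges in $F$ and zero on the others. Then $W_Fx=x+\varepsilon(P,\,M-P,\,Q-M,\,-Q)^{\mathrm T}$, and the \emph{drop} in disagreement is
\begin{equation}\label{drop}
Z(x)-Z(W_Fx)=c\,(P^2+M^2+Q^2)+8\varepsilon^2M(P+Q),\qquad c:=8\varepsilon(1-\varepsilon).
\end{equation}
Two attacks will occur. The \emph{plain attack} jams all three edges normally. The \emph{guarded attack} jams the middle edge strongly and both outer edges normally.

\subsection{One-Step Games}

\begin{prop}\label{one}
Let $0<r<s<1$ and $\beta:=(s-r)/(3-r)$. On the path above, take $h=T=1$, $\varepsilon=1/4$, $x[0]=(0,2,6,9)^{\mathrm T}$, and
\[
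\bab=\bd=1,\qquad\ba=\beta,\qquad\ka=\ra=s,\qquad\kd=\rd=r .
\]
Then consensus fails under every tie-breaking rule, although $\ra/\bab=s<\lambda$.
\end{prop}

\begin{proof}
Note that $s=3\beta+(1-\beta)r$. We show by induction that the middle edge is inactive before time $k$ and that
\begin{equation}\label{inv}
A_k=3\beta+(1-\beta)D_k,\qquad 0\le D_k<1+r .
\end{equation}
This is true for $k=0$. As $h=1$, the attacker minimizes the current drop and the defender maximizes it.

\emph{Case 1: $D_k<1$.} No recovery is possible, and $3\beta\le A_k<1+2\beta$. The drop is zero exactly when all three edges are attacked, and the plain attack is the only affordable way to do so. Hence it is played. Then $D_k$ increases by $r$ and $A_k$ by $s-3\beta=(1-\beta)r$, which preserves \eqref{inv}.

\emph{Case 2: $D_k\ge1$.} The defender can afford exactly one recovery, and $1+2\beta\le A_k<s+1-\beta<2$. So the guarded attack is affordable, but two strong signals are not. The best reply to the guarded attack recovers an outer edge of largest gap, for a drop of $c\max\{p,q\}^2$. Every other affordable attack is strictly worse for the attacker:
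\begin{itemize}
\item If the middle edge is not strongly attacked, the defender can make it active. The drop is then at least $cd^2$, and $d\ge4>3\ge\max\{p,q\}$.
\item If the middle edge is strongly attacked and some outer edge is unattacked, the defender can make both outer edges active. The drop is then $c(p^2+q^2)$.
\end{itemize}
Hence the guarded attack is played and an outer edge is recovered. Then $D_k$ changes by $r-1$ and $A_k$ by $s-1-2\beta=(1-\beta)(r-1)$, which again preserves \eqref{inv}.

In both cases the middle edge stays inactive.
\end{proof}

For a numerical instance, take $r=1/2$ and $s=6/7$ and rescale each player's energy:
\[
\ba=1,\quad\bab=7,\quad\ka=\ra=6,\qquad\bd=2,\quad\kd=\rd=1 .
\]
At even times the defender cannot act, and the attacker holds $6$ and spends $3$. At odd times the attacker holds $9$ and spends all of it on the guarded attack, while the defender recovers an outer edge. The states converge to $(1,1,7.5,7.5)^{\mathrm T}$.

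Since $s$ can be arbitrarily close to $r=\rd/\bd$, Proposition~\ref{one} also shows that the consequence $\ra/\bab\ge\lambda\theta$ of Theorem~\ref{main} is sharp in the following sense. For no value of $\rd/\bd<1$ can $\theta$ be replaced by a larger constant valid for all graphs, costs, and horizons.

\begin{rem}
The example locates the gap in the proof in \cite{source}. That proof infers joint connectivity of the communication graphs from the recurrence of recoveries and from the defender's preference for edges between distant agents. Here recoveries do recur, and the defender does choose the largest gap available to it. However, every recovery takes place at a step where the edge between the clusters is strongly attacked.
\end{rem}

\subsection{Longer Horizons}

Looking further ahead does not restore \eqref{old}. In the next example, strong and normal attacks on the same edges can tie. We resolve such ties in favor of the cheaper attack, in keeping with the energy-saving convention of \cite[Section~4]{source}.

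\begin{prop}\label{long}
Let $h\ge2$, $1\le T\le h$, and $N:=3hT$. On the path above, take $\varepsilon=1/(4h)$, $x[0]=(0,1,h+1,h+2)^{\mathrm T}$, and
\[
\ba=1,\quad\bab=N+1,\quad\ra=4,\quad\ka=hN+3,\qquad\bd=\kd=N,\quad\rd=1 .
\]
Suppose that, among optimal attacks on the same set of edges, the attacker chooses a cheapest one. Then consensus fails, although $\ra/\bab<\lambda$.
\end{prop}

\begin{proof}
We claim that at multiples of $N$ the guarded attack is played and an outer edge of largest gap is recovered, and that at all other times the plain attack is played. The middle edge is then never active.

Assume the claim before time $k$, and let $\tau\in\{1,\ldots,N\}$ satisfy $\tau\equiv k\pmod N$. Then
\[
D_k=\tau,\qquad A_k=(h-1)N+3+\tau,\qquad 0<p,q\le1,\qquad d\ge h .
\]
The outer gaps were equal initially and only a largest one has ever been reduced, so $\min\{p,q\}\ge(1-2\varepsilon)\max\{p,q\}$. With $g:=c\max\{p,q\}^2\le c$, this gives
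\begin{equation}\label{ratio}
c\min\{p,q\}^2>(1-1/h)\,g .
\end{equation}
In the rest of the current game the attacker minimizes the \emph{loss} $\sum_{j=k}^{k+m_k-1}(Z(x[k])-z_j)$. Each drop is counted in the loss once for its own step and once for each later step.

Consider the strategy $S$ that plays the guarded attack whenever the defender can afford a recovery, and the plain attack otherwise. It is affordable for the rest of the current game. Indeed, a plain attack costs less than one recharge. At the first guarded attack the attacker holds $hN+3$, and $i\le h$ consecutive guarded attacks cost $i(N+3)\le hN+3+4(i-1)$. The defender can pay for at most one more recovery in this game, because $\tau+h-1<2N$. Hence $S$ limits the loss to $m_kg$, and to $(m_k-1)g$ if nothing is recovered at step $k$.

\emph{Case 1: $\tau<N$.} No recovery is possible at step $k$. By \eqref{drop} and \eqref{ratio}, leaving any edge unattacked causes a loss greater than $m_k(1-1/h)g\ge(m_k-1)g$. So every optimal attack jams all three edges. All such attacks lead to the same agent states, and the plain attack leaves the most energy. It is therefore optimal, and it is the one chosen.

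\emph{Case 2: $\tau=N$.} Here $m_k=h$, since $T$ divides $N$. Every attack other than the guarded one allows a loss greater than $hg$:
\begin{itemize}
\item If the middle edge is not strongly attacked, the defender makes it active, for a loss of at least $hcd^2>hg$.
\item If only the middle edge is strongly attacked and some outer edge is unattacked, the defender makes both outer edges active, for a loss of at least $hc(p^2+q^2)>hg$.
\item Suppose that the middle edge and another edge are strongly attacked. The attacker's budget for this game is $hN+4h-1<(h+1)(N+1)$, so at most $h-2$ strong signals remain for the $h-1$ later steps. The defender waits until the middle edge is not strongly attacked and then makes it active, for a loss of at least $ch^2>hg$.
\end{itemize}
Hence the guarded attack is played. Recovering an outer edge of largest gap forces a loss of at least $hg$, whereas $S$ holds every other reply to less than $hg$. This proves the claim at time $k$.
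\end{proof}

\section{Conclusion}\label{conclusion}

For the rolling horizon game of \cite{source} with $b=0$ and symmetric weights, we have proved that preventing consensus requires \eqref{new}. The proof combines a one-edge contraction estimate with the inequality $z_\infty\le v_k$. It yields the condition $\ra/\bab\ge\lambda$ of \cite{source} for all horizon parameters when $\rd\ge\bd$, and that condition has a counterexample for every ratio $\rd/\bd<1$.

We have not determined the exact threshold for a given graph and given costs when $\rd<\bd$. The non-uniform horizons of \cite{nonuniform} are also not covered, since Lemma~\ref{value} uses the fact that both players solve the same zero-sum game.

\end{document}
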